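\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rank}{rank}

\title{Topological Out-of-Domain Generalization from the\\ Resting States of Generic Affine Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a model that has only seen a system at rest predict what it does beyond a tipping point? We study this question for generic smooth families of vector fields on $\R^n$ that are affine in $m$ control parameters. The data are one Jacobian eigenvalue, such as the recovery rate, along a branch of equilibria over an open set of known parameter values. The state is never observed. Suppose that the parameters act with full rank, $n\ge3$ and $m\ge n+2$. We prove that every parameter-affine model of dimension at most $n$ that fits these data is conjugate to the true family on the region swept out by the equilibria. One diffeomorphism works for all parameter values, including chaotic ones. Under a priori bounds on the model, the reconstruction is H\"older stable with respect to sampling and noise. The number $n+2$ is sharp: with $n+1$ parameters, the same spectra are compatible with a supercritical and a subcritical Hopf bifurcation. For generic polynomial families of dimension and degree at least two, a single parameter of unknown value is enough. The full spectra of finitely many generic resting states then determine the family, among those of the same dimension and degree, up to affine changes of state and parameter.
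\end{abstract}

\section{Introduction}

A lake, an ocean circulation or a piece of neural tissue may spend its whole recorded history near a stable equilibrium. What can be measured is how quickly it recovers from small disturbances, and how this rate changes with external conditions \cite{wissel,scheffer}. What one wants to know is where the equilibrium will fail and which dynamics will replace it. In dynamical systems reconstruction (DSR), predicting such a qualitatively new regime is called topological out-of-domain generalization (OODG).

Trede, Doll, Weber and Durstewitz \cite{trede} study this problem for systems that are affine in their control parameters. They make the parameter coupling sparse and of low rank, and they split the latent features into positional and dynamical ones. Their models, trained in a fixed-point regime, go on to predict limit cycles and chaos. The training data, however, are fully observed transients started all over state space, and the theory concerns ways in which a model can fail. This leaves open the question behind the experiments: when does information from the fixed-point regime \emph{force} a model to be right beyond it?

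We answer this question for data consisting only of eigenvalues at rest. Let $n$ be the state dimension and $m$ the number of parameters. All results concern generic families (Section~\ref{sec:setup}) and continuous-time models that are affine in the parameters. In (1)--(3) the parameter values are known, and the vector fields have no prescribed functional form.
\begin{enumerate}
\item[(1)] Suppose that the parameters enter $r$ equations, with rank $r$, and that $m\ge r+1$. Then one eigenvalue locates every local bifurcation of every state visited in training. This holds for all models of coupling rank at most $r$ and of dimension below any fixed bound (Theorem~\ref{thm:tip}).
\item[(2)] Suppose that $r=n\ge3$ and $m\ge n+2$. Then one eigenvalue determines the nonlinear dynamics on the visited region at \emph{every} parameter value, among models of dimension at most $n$ (Theorem~\ref{thm:main}). This is our main result. For bounded models it is H\"older stable (Theorem~\ref{thm:stable}).
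\item[(3)] For $m=n+1$ statement (2) is false. The data tell where the system tips, but need not tell whether the transition is gentle or abrupt (Theorem~\ref{thm:sharp}).
\item[(4)] Among polynomial families of given dimension and degree, both at least two, one parameter suffices if the full spectrum is measured. Its values need not be known (Theorem~\ref{thm:poly}).
\end{enumerate}

The starting point is that the feature splitting of \cite{trede} has an intrinsic counterpart in the true system. When $m>r$, parameter space is filled by affine subspaces along which the equilibrium stays in place and only its Jacobian changes. We show that a single eigenvalue reveals these subspaces. The hidden resting states can then be \emph{defined} as the subspaces themselves, and recovering the vector field becomes a rigidity problem for determinantal surfaces.

\section{Related Work}

\paragraph{Learning parameterized families}
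Hierarchical models often learn features that are close to linear in the true parameters \cite{brenner,trede}. This has been proved when the learned and true vector fields agree in common coordinates \cite{coda,ncf}. Identifiability of latent dynamics from diverse environments is studied in \cite{ye}. Recent reservoir methods extrapolate across bifurcations from trajectories at several parameter values \cite{oishi,chen}, and \cite{chen} asks why this is possible. All of these use trajectories. In the other direction, generic bilinear systems are not identified by their responses to constant inputs \cite{swm}.

\paragraph{Limits of reconstruction}
Unrestricted models cannot generalize to unvisited basins \cite{goring}. A continuous vector field is determined by one trajectory only if the trajectory is dense \cite{shumaylov}, and a single fixed point does not suffice even under a sparsity prior \cite{gallo}. Our results are consistent with these. They use a family of equilibria together with spectral information.

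\paragraph{Equilibria and spectra}
That the equilibrium condition is linear in affine parameters is classical. It underlies stoichiometric network analysis \cite{clarke} and the parametric representation method \cite{simon}, which compute bifurcation sets from known equations. We use it for the inverse problem. The closest inverse results we know concern a single quadratic field on $\CC^2$, which the spectra at all its finite equilibria generically determine up to affine equivalence and a ``twin'' \cite{ramirez,kr}. For matrices, Reichstein and Vistoli \cite{rv} show that a general tuple of three or more is determined by its joint characteristic polynomial up to finitely many conjugacy classes. We need exact uniqueness in a related problem.

\paragraph{Borrowed tools}
We use the correspondence between determinantal representations and line bundles \cite{beauville}, a pencil argument going back to Weil \cite{weil}, and a covering argument in the style of \cite{syc}. The reduction to finitely many generic experiments in Theorem~\ref{thm:poly} is in the spirit of \cite{sontag}.

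\section{Background and problem setup}
\label{sec:setup}

\subsection{Target families}

We consider $C^\infty$ families
\begin{equation}
\dot x=f(x,p)=f_0(x)+F(x)p,\qquad x\in\R^n,\quad p\in\R^m,
\label{eq:family}
\end{equation}
in which only the first $r$ rows of $F$ may be nonzero, $1\le r\le n$. Small $r$ expresses sparse parameter dependence. The case $r=n$ is unrestricted.

\begin{definition}[\textbf{Resting branch}]
A resting branch is a continuous map $\pi:U\to\R^n$, on a nonempty open convex set $U\subset\R^m$, such that $f(\pi(p),p)=0$ and $J(p)=D_xf(\pi(p),p)$ is invertible. It is regular if $\rank F(\pi(p))=r$ on $U$. We call $U$ the training domain and $S=\pi(U)$ the visited region.
\end{definition}

The equilibria of interest are stable, but the proofs use only invertibility.

\subsection{Data and models}

Seen through a smooth scalar sensor, a small disturbance $\xi$ relaxes to first order as $c^\top e^{J(p)t}\xi$. The exponents in this signal are eigenvalues of $J(p)$, whatever the sensor. Eigenvalues can therefore be compared across systems that were recorded with different, unknown sensors. They are our only data. Write $\gap(A,B)$ for the least distance between a complex eigenvalue of $A$ and one of $B$.

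\begin{definition}[\textbf{Fitting model}]
A model is a $C^1$ family $g(z,p)=g_0(z)+G(z)p$ on an open subset of a Euclidean space, together with a resting branch $\hat\pi$ on $U$. Its Jacobian along the branch is denoted by $\hat J(p)$. The model fits if $\gap(J(p),\hat J(p))=0$ for every $p\in U$.
\end{definition}

Thus it is enough to match the leading eigenvalue. The model need not be generic. The class includes the Neural ODEs $\dot z=W\psi(z)+h$ analyzed in \cite{trede}, with $C^1$ activation and features affine in $p$. It also includes deeper $C^1$ networks in which only the last layer depends on $p$, affinely.

\subsection{Generic families}

Fix a bound $N\ge n$ on the model dimension and put $K=N(2m+2N^2)$. Let $\theta$ range over scalar polynomials on $\R^n$ of degree at most $K$. Let $\alpha$ range over families of the form \eqref{eq:family} whose entries are affine in $x$.

\begin{definition}[\textbf{Almost every family}]
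A statement holds for almost every family if, for every family $f^\circ$ of the form \eqref{eq:family}, it holds for $f=e^{\theta}(f^\circ+\alpha)$ for Lebesgue-almost all $(\alpha,\theta)$.
\end{definition}

So any given system becomes generic, with probability one, after an arbitrarily small random affine perturbation and change of speed.

\section{Structural analysis of resting-state data}

\subsection{Intrinsic feature splitting and tipping points}

For a state $x$, define its \emph{flat} $L_x=\{q\in\R^m:f(x,q)=0\}$ and write $J_x(q)=D_xf(x,q)$. The matrix $J_x(q)$ is affine in $q$.

\begin{proposition}[\textbf{Intrinsic feature splitting}]\label{prop:flat}
Let $\pi$ be a resting branch of a $C^1$ affine family. Then $\pi$ is $C^1$, and for $p\in U$ and $x=\pi(p)$,
\begin{gather}
J(p)D\pi(p)=-F(x),\qquad f(x,q)=F(x)(q-p)\quad(q\in\R^m),\label{eq:basic}\\
L_x=p+\ker F(x),\qquad \pi^{-1}(x)=L_x\cap U.\notag
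\end{gather}
\end{proposition}

\textit{Proof.} The first identity comes from the implicit function theorem. The next two follow by subtracting $f(x,p)=0$. If $q\in L_x\cap U$, then $x$ is an equilibrium along the whole segment $[p,q]$. The part of this segment on which $\pi=x$ is closed. It is also open, by local uniqueness of nondegenerate equilibria. Hence $\pi(q)=x$. The reverse inclusion is immediate. $\square$

Directions along $L_x$ are purely dynamical, and all other directions move the equilibrium. On a regular branch the flats have dimension $m-r$. If $m>r$, they extend arbitrarily far from any bounded training domain.

\begin{theorem}[\textbf{One dynamical direction locates the tipping points}]\label{thm:tip}
Let $m\ge r+1$. For almost every family the following holds on every regular resting branch. Let $g$ be a fitting model of dimension at most $N$ with $\rank G(\hat\pi(p))\le r$ on $U$. Let $p\in U$, $x=\pi(p)$ and $z=\hat\pi(p)$. Then the model's flat at $z$ equals $L_x$. Moreover, for every $q\in L_x$, the characteristic polynomial of $J_x(q)$ divides that of $D_zg(z,q)$.
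\end{theorem}

\textit{Proof sketch (full proof in Appx.~\ref{app:tip}).} Along a line in one of the model's flats, the measured eigenvalue is an eigenvalue of a matrix pencil $B_0+tB_1$. For a generic family this happens only on lines in the true flats, so the flats agree. On a typical flat the true characteristic polynomial is irreducible, and one root determines all the others.

\paragraph{Consequence for low-rank models}
Whenever a visited state acquires a zero or imaginary eigenvalue, the model does so at the same parameter value. This is true even if the critical mode is not the one measured. If the model has dimension $n$, the two spectra agree. Such tipping points are common: on a line in a flat the Jacobian is $J_0+tJ_1$, which is unstable for large $t$ of one sign as soon as $J_1$ has an eigenvalue off the imaginary axis. For $r=1$, two parameters acting on one equation suffice in any state dimension.

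\subsection{Rigidity of the nonlinear dynamics}

Now let $r=n=N$. By \eqref{eq:basic}, a regular branch is a submersion, so $S$ is open.

\begin{theorem}[\textbf{Two dynamical directions determine the dynamics}]\label{thm:main}
Let $r=n\ge3$ and $m\ge n+2$, or let $r=n=2$ and $m\ge5$. For almost every family the following holds on every regular resting branch. Every fitting model of dimension at most $n$ has dimension $n$, and there is a $C^1$ diffeomorphism $\phi:S\to\hat\pi(U)$ with $\hat\pi=\phi\circ\pi$ and
\begin{equation}
g(\phi(x),q)=D\phi(x)\,f(x,q)\qquad\text{for all }x\in S\text{ and all }q\in\R^m.
\label{eq:conj}
\end{equation}
\end{theorem}

\textit{Proof sketch (full proof in Appx.~\ref{app:main}).} By Theorem~\ref{thm:tip}, the maps $\pi$ and $\hat\pi$ have the same fibers, which defines $\phi$. In the coordinates given by $\phi$, the model equals $M(x)f(x,q)$ for some matrix $M(x)$. The matrices $M(x)J_x(q)$ and $J_x(q)$ have the same spectrum on the whole flat. The next lemma, proved in Appx.~\ref{app:rigid}, then forces $M=I$.

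\begin{lemma}[\textbf{Matrix rigidity}]\label{lem:rigid}
Let $n\ge3$. For all triples $(J_0,J_1,J_2)$ of complex $n\times n$ matrices outside a proper algebraic subset, the following holds. If $MJ$ and $J$ have the same characteristic polynomial for every $J\in\operatorname{span}(J_0,J_1,J_2)$, then $M=I$.
\end{lemma}

\paragraph{Example: chaos from globally stable training systems}
Let $n\ge3$, and let $u,w$ be smooth Lipschitz vector fields such that $u$ has a chaotic hyperbolic set in a ball. Put
\[
f^\circ(x,p)=u(x)+b-\gamma x+\kappa w(x),\qquad p=(b,\gamma,\kappa)\in\R^{n+2}.
\]
Choose a bounded box $U$ with $|\kappa|<1$, with $\gamma>\operatorname{Lip}u+\operatorname{Lip}w+1$, and with a wide range of $b$. Every training system has a globally attracting equilibrium, and these equilibria cover the closed ball. These facts, regularity of the branch, and the hyperbolic set at $p=0$ all survive small $(\alpha,\theta)$. For almost every such perturbation, each $n$-dimensional model that matches the leading eigenvalue on $U$ contains an exact copy of the chaotic set at $p=0$.

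\paragraph{Finite and noisy data}
Call an $n$-dimensional model \emph{$R$-bounded} if $g_0$ and $G$ have $C^3$ norm at most $R$ on the ball of radius $2R$, and if $|\hat\pi|\le R$ and $\|\hat J^{-1}\|\le R$ on $U$. Write $\phi^*g(x,q)=D\phi(x)^{-1}g(\phi(x),q)$.

\begin{theorem}[\textbf{H\"older stability}]\label{thm:stable}
Let $n,m,r$ be as in Theorem~\ref{thm:main}. For almost every family, every regular resting branch, every compact $V\subset S$ and every $R>0$, there are $C,\gamma,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and let $T\subset U$ be $\delta$-dense in $U$. If an $R$-bounded model satisfies $\gap(J(p),\hat J(p))\le\delta$ for all $p\in T$, then some embedding $\phi$ of a neighborhood of $V$ satisfies
\[
\|\phi^*g(\cdot,q)-f(\cdot,q)\|_{C^1(V)}\le C\delta^\gamma(1+|q|)\qquad\text{for all }q\in\R^m.
\]
\end{theorem}

The proof is in Appx.~\ref{app:stable}. For bounded $U$, the number of training systems needed is thus polynomial in the inverse accuracy, and the error grows at most linearly with the extrapolation distance. Compact hyperbolic sets persist under $C^1$ perturbation up to topological equivalence \cite{kh}. Any given hyperbolic set of $f(\cdot,q)$ in $S$ is therefore reproduced once $\delta$ is small enough.

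\subsection{Failure below the threshold}

Two restrictions in Theorem~\ref{thm:main} are plainly needed. Changes to $f$ outside $\overline S$ are invisible. And a model with one extra variable, $\dot w=a(p)w$, still fits but has a false bifurcation wherever $a$ changes sign. The parameter count is also needed.

\begin{theorem}[\textbf{$n+1$ parameters do not suffice}]\label{thm:sharp}
Let $r=n\ge2$ and $m=n+1$, and consider a regular resting branch. Call a smooth affine family $g$ on $\R^n$ a mimic of $f$ if, at every parameter value, it has the same equilibria with the same spectra.
\begin{enumerate}
\item[(a)] Almost every family has a mimic for which the conclusion of Theorem~\ref{thm:main} fails.
\item[(b)] Let $f$ be any family, $x_0\in S$ and $q\in L_{x_0}$. Suppose that the only eigenvalues of $J_{x_0}(q)$ on the imaginary axis are simple eigenvalues $\pm i\omega$, $\omega>0$. Let $u$ and $w^*$ be right and left eigenvectors for $i\omega$, and let $J_1$ be the derivative of $J_{x_0}$ along $L_{x_0}$. If $w^*J_1\bar u\ne0$, then every real number is the first Lyapunov coefficient at $(x_0,q)$ of some mimic.
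\end{enumerate}
The hypotheses of (b) hold, with a stable branch and a transversal Hopf crossing, for a nonempty open set of families.
\end{theorem}

\textit{Proof sketch (full proof in Appx.~\ref{app:sharp}).} On a one-dimensional flat the Jacobians are $J_0(I+tB)$. Conjugating all of them by $e^{\mu B}$ is the same as multiplying them on the left by a single matrix. Letting $\mu$ depend on $x$ changes the cubic terms of the vector field and leaves all spectra unchanged.

\subsection{A single unknown control parameter}

With one parameter the visited states form a curve, so for $n\ge2$ some prior is unavoidable. Let $\mathcal P_{n,d}$ be the space of families $f_0(x)+pf_1(x)$ with polynomial entries of degree at most $d$. Its dimension is $Q=2n\binom{n+d}{n}$.

\begin{theorem}[\textbf{Unlabeled spectra determine a polynomial family}]\label{thm:poly}
Let $n,d\ge2$. For every $f\in\mathcal P_{n,d}$ outside a proper algebraic subset, and almost every $(p_1,\dots,p_{Q+1})$, the following holds. Let $x_j$ be an equilibrium of $f(\cdot,p_j)$. Suppose that $g\in\mathcal P_{n,d}$ has, at some feature values $l_j$, equilibria $z_j$ such that $D_zg(z_j,l_j)$ and $D_xf(x_j,p_j)$ have the same characteristic polynomial for each $j$. Then there are an invertible real affine map $x\mapsto Ax+c$ and real numbers $a\ne0$ and $b$ with
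\[
g(Ax+c,\,ap+b)=A\,f(x,p)\qquad\text{for all }x\in\R^n,\ p\in\R.
\]
Moreover, $l_j=ap_j+b$ for every $j$.
\end{theorem}

\textit{Proof sketch (full proof in Appx.~\ref{app:poly}).} The spectra trace out a birational copy of the complex curve of equilibria. The poles of the trace and determinant show where the state becomes infinite and where the parameter does. The hidden coordinates and the hidden parameter are then recovered as the functions with at most simple poles at these two sets of points.

The $p_j$ may all lie in an arbitrarily short interval of stable behavior, and the conclusion covers all of state space. For this class, the affine relation between learned features and true parameters observed in \cite{brenner,trede} is forced by the spectra alone.

\section{Conclusions}

For generic affine families, what can be learned at rest depends on the number $m-r$ of purely dynamical parameter directions. One such direction locates the local bifurcations of all visited states. If $r=n\ge3$, two are necessary and sufficient to determine the nonlinear dynamics on the visited region, among affine models of the true dimension. This suggests a design rule for experiments: vary several controls against each other, so that nearly the same resting state is reached under different conditions. It also gives the low-rank coupling of \cite{trede} a precise role, since the rank bound is what makes the model's flats equal to the true ones.

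\paragraph{Limitations}
These are identifiability and stability theorems. We give no training algorithm or experiments, and we do not analyze the estimation of eigenvalues from time series. The exponent in Theorem~\ref{thm:stable} is not explicit and may be very small. Theorems~\ref{thm:tip}--\ref{thm:stable} need known parameter values and say nothing about unvisited states. Genericity can fail for highly structured equations. In particular, Theorem~\ref{thm:poly} concerns general coefficients and makes no claim about the exact Lorenz or Selkov systems. Discrete-time models are not treated.

\appendix

\section{Matrix rigidity}
\label{app:rigid}

\textit{Proof of Lemma~\ref{lem:rigid}.} Let $X(u)=\sum_{i=0}^3u_iX_i$ be an $n\times n$ matrix of complex linear forms. Matrices of corank at least two have codimension four, and the determinant hypersurface is smooth elsewhere. By Bertini's theorem, the surface $\Sigma=\{\det X=0\}\subset\PP^3$ is therefore smooth for general $X$. Fix such an $X$. Call a plane $\Pi\subset\PP^3$ \emph{bad} for $X$ if some matrix of linear forms $X'\ne X$ satisfies $\det X'=\det X$ and $X'|_\Pi=X|_\Pi$.

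\emph{Step 1: a bad plane gives a line bundle.} Let $\Pi$ be bad, and suppose that $\Gamma=\Sigma\cap\Pi$ is smooth. Since $\Sigma$ is smooth, $X$ has corank one along it. The cokernel $E$ in
\[
0\to\OO_{\PP^3}(-1)^n\xrightarrow{X}\OO_{\PP^3}^n\to E\to0
\]
is thus a line bundle on $\Sigma$. So is the cokernel $E'$ of $X'$, and $E|_\Gamma\cong E'|_\Gamma$. The sequence and its restriction to $\Pi$ give $H^0(E)=H^0(E|_\Gamma)=\CC^n$.

Suppose that $E\cong E'$. The isomorphism acts on global sections by some $P_1\in GL_n$ and on the kernels by some $P_2\in GL_n$, so that $P_1X=X'P_2$. On $\Pi$ this reads $P_1X=XP_2$. Hence $P_1$ induces an automorphism of the line bundle $E|_\Gamma$, which must be a scalar $c$. Then $P_1=cI$, so $P_2=cI$ and $X'=X$, a contradiction. Therefore $E'\otimes E^{-1}$ is nontrivial on $\Sigma$ and trivial on $\Gamma$.

\emph{Step 2: a nontrivial line bundle $\mathcal N$ on $\Sigma$ is nontrivial on a general plane section.} We may assume that $\mathcal N$ has degree zero on plane sections. On a smooth section it is then trivial exactly when it has a nonzero global section, which is a closed condition. So it suffices to rule out that $\mathcal N$ is trivial on all smooth plane sections.

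Take a Lefschetz pencil of plane sections \cite[Ch.~2]{voisin}. Its axis is transverse to $\Sigma$, and each member has at most one singular point, an ordinary node. Every member is reduced and irreducible. Indeed, a splitting into curves of degrees $n_1+n_2=n\ge3$ would have total intersection number $n_1n_2\ge2$, whereas a node contributes only one.

Blow up the base points to get $b:\tilde\Sigma\to\Sigma$ and a fibration $\varpi:\tilde\Sigma\to\PP^1$. If $b^*\mathcal N$ is trivial on the smooth fibers, then $\varpi_*b^*\mathcal N$ is a line bundle, and $\varpi^*\varpi_*b^*\mathcal N\to b^*\mathcal N$ is an isomorphism on those fibers. Its zero divisor lies in fibers, so it is a sum of whole fibers. Hence $b^*\mathcal N=\varpi^*\OO(a)$ for some $a$. An exceptional curve maps isomorphically to $\PP^1$, and $b^*\mathcal N$ is trivial on it. So $a=0$, and $\mathcal N=b_*b^*\mathcal N$ is trivial, a contradiction.

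\emph{Step 3: conclusion.} Since $H^1(\OO_\Sigma)=0$, the Picard group of $\Sigma$ is countable. By Steps 1 and 2, the bad planes lie in a countable union of proper subvarieties.

Let $\mathcal B$ be the constructible set of all $X$ for which $\{u_3=0\}$ is bad. If $\mathcal B$ were Zariski dense, it would contain a dense open set. For general $X$ we would then have $X\circ h\in\mathcal B$ for general $h\in GL_4$, and a general plane would be bad. So $\mathcal B$ is not dense. It is invariant under left multiplication by $GL_n$, so its slice $X_3=I$ is not dense either.

Take $X=\lambda I-\sum_{i=0}^2t_iJ_i$ outside this slice, with $\det J_0\ne0$. If $M$ is as in the lemma, then $\det M=1$. The matrix $X'=\lambda M^{-1}-\sum t_iJ_i$ has the same determinant as $X$ and agrees with it on $\lambda=0$. Thus $X'=X$ and $M=I$. $\square$

\section{Properties of generic families}
\label{app:generic}

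Throughout, $k=m-r\ge1$. Write $j^1f(x)=(f_0,F,Df_0,DF)(x)$. For $p\in\R^m$, let $Z_p$ be the space of such jets with $f_0+Fp=0$. It is a linear subspace of codimension $n$.

We repeatedly use the following fact. Let $\chi,\chi'\in\CC[\lambda,t]$ be monic in $\lambda$, with $\chi$ irreducible. If they have a common root for all real $t$ in a nonempty open set, then their resultant vanishes identically, and so $\chi$ divides $\chi'$.

\begin{lemma}\label{lem:delta}
There is a polynomial $\Delta$ on the space of jets, not identically zero on any $Z_p$, such that the following holds at every equilibrium state $x$ with $\Delta(j^1f(x))\ne0$.
\begin{enumerate}
\item[(i)] $\det(\lambda I-J_x(q))$ is irreducible over $\CC$ as a polynomial in $\lambda$ and $q\in L_x$.
\item[(ii)] Let $n,m,r$ be as in Theorem~\ref{thm:main}. If $MJ_x(q)$ and $J_x(q)$ share an eigenvalue for all $q$ in a nonempty open subset of $L_x$, then $M=I$.
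\end{enumerate}
\end{lemma}

\textit{Proof.} Include the leading $r\times r$ minor of $F$ as a factor of $\Delta$. The last $k$ coordinates $t$ of $q$ then parameterize $L_x$, and $J_x=J_0+\sum_{i=1}^kt_iJ_i$ with each $J_i$ rational in the jet. For fixed $(f_0,F)$, varying the derivatives makes $J_0$ an arbitrary matrix and $J_1,\dots,J_k$ arbitrary matrices supported in the first $r$ rows. After clearing denominators, it therefore suffices to prove (i) and (ii) on a nonempty Zariski open set of such tuples.

Irreducibility is an open condition on polynomials of total degree $n$. It holds when $J_0$ is the lower shift, $J_1=e_1e_n^\top$ and the other $J_i$ vanish, since the polynomial is then $\lambda^n-t_1$. This gives (i).

Under (i), the hypothesis of (ii) makes the two characteristic polynomials equal on $L_x$. By homogeneity they are equal on the complex span of the $J_i$. For $n\ge3$, apply Lemma~\ref{lem:rigid}. For $n=2$ and $k\ge3$, general $J_0,\dots,J_3$ span all matrices, and $\tr((M-I)J_i)=0$ gives $M=I$. $\square$

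\medskip
A \emph{configuration} is a tuple $(p,v,B_0,B_1,x_0,\dots,x_K)$ with $p,v\in\R^m$ and $B_0,B_1\in\R^{N\times N}$, in which each $x_j$ is a nondegenerate equilibrium of $f(\cdot,p+jv)$. Its separation and defect are
\[
\rho=\min_{i\ne j}|x_i-x_j|,\qquad \varepsilon=\max_j\,\gap\bigl(J_{x_j}(p+jv),\,B_0+jB_1\bigr).
\]
Put $\nu=K(K+1)+1$.

\begin{lemma}\label{lem:generic}
Almost every family has the following properties.
\begin{enumerate}
\item[(G1)] On each compact set of configurations, $\varepsilon\ge c\rho^{\nu}$ for some $c>0$.
\item[(G2)] $\Delta(j^1f(x))\ne0$ whenever $f(x,p)=0$ for some $p\in\mathbb Q^m$.
\item[(G3)] $|\Delta(j^1f(x))|^{-b}$ is locally integrable in $x$ for some $b>0$.
\end{enumerate}
\end{lemma}

\textit{Proof.} Each property defines a Borel set of $(\alpha,\theta)$. For (G1) and (G2), this is because a failure with given constants and bounds is a projection of a $\sigma$-compact set. By Fubini's theorem we may fix one of $\alpha,\theta$ and vary the other.

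(G1) Fix $\alpha$. The factor $e^\theta$ does not change the equilibria, and it multiplies the Jacobian at $x_j$ by $e^{\theta(x_j)}$. The configurations thus form a manifold that is independent of $\theta$ and has dimension $2m+2N^2=K/N$. Fix a compact subset $\Omega$ of it and a ball of coefficients $\theta$. For $\eta,\rho_0\in(0,1]$, let $\Theta(\eta,\rho_0)$ be the set of $\theta$ in the ball for which some configuration in $\Omega$ has $\rho\ge\rho_0$ and $\varepsilon\le\eta$.

Choose an $\eta^N$-net of $\Omega\cap\{\rho\ge\rho_0\}$ with $O(\eta^{-K})$ points. The spectra of bounded matrices of size at most $N$ are H\"older continuous with exponent $1/N$. So each $\theta\in\Theta(\eta,\rho_0)$ has defect $O(\eta)$ at some net point. The true eigenvalues are bounded away from zero, so this confines each of the $K+1$ numbers $\theta(x_j)$ to a set of length $O(\eta)$.

The polynomials $\prod_{i\ne j}\langle x-x_i,x_j-x_i\rangle/|x_j-x_i|^2$ have degree $K$. They give a right inverse of $\theta\mapsto(\theta(x_j))_j$ of norm $O(\rho_0^{-K})$. Hence
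\[
\operatorname{vol}\Theta(\eta,\rho_0)\le C\eta^{-K}\bigl(\eta\rho_0^{-K}\bigr)^{K+1}=C\eta\,\rho_0^{1-\nu}.
\]
For $0<c\le1$, the union of the sets $\Theta(c2^{-i\nu},2^{-i})$ over $i\ge0$ has volume $O(c)$. Outside this union, (G1) holds on $\Omega$ with some positive constant. Let $c\to0$, and exhaust by countably many sets $\Omega$ and balls.

(G2) Fix $\theta$. For each $x$, the jet $j^1f(x)$ is an invertible affine function of $\alpha$. So $(x,\alpha)\mapsto(x,j^1f(x))$ is a diffeomorphism. The algebraic set $Z_p\cap\{\Delta=0\}$ has codimension at least $n+1$. The corresponding pairs $(x,\alpha)$ form a finite union of submanifolds of dimension smaller than that of the space of $\alpha$. Their projection to that space is null. Take the union over rational $p$.

(G3) After a linear change of variables, $\Delta$ is a constant multiple of a polynomial that is monic in one variable. So $|\Delta|^{-b}$ is locally integrable on the space of jets for $0<b<1/\deg\Delta$. Apply the same diffeomorphism and Fubini's theorem. $\square$

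\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:tip}}
\label{app:tip}

Let $f$ satisfy Lemma~\ref{lem:generic}, and let $v\in\ker G(z)$. By Proposition~\ref{prop:flat} for the model, $\hat\pi(p+tv)=z$ for small $t$. Hence $\hat J(p+tv)=B_0+tB_1$. Pad these matrices with zeros to size $N$.

Suppose that $F(x)v\ne0$. Then $D\pi(p)v\ne0$ by \eqref{eq:basic}. After shortening $v$, the states $x_j=\pi(p+jv)$, $0\le j\le K$, are distinct. Since the model fits, this configuration has $\varepsilon=0$ and $\rho>0$, contrary to (G1).

So $\ker G(z)\subset\ker F(x)$. The first space has dimension at least $m-r$, and the second has dimension exactly $m-r$. They are equal, and so are the flats.

For $q\in L_x\cap U$ we now have $\pi(q)=x$ and $\hat\pi(q)=z$. Thus $J_x(q)$ and $D_zg(z,q)$ share an eigenvalue on an open subset of $L_x$. If $p$ is rational, (G2) and Lemma~\ref{lem:delta}(i) give divisibility on all of $L_x$. The general case follows by taking limits. Indeed, the flat depends continuously on $p$ because the rank is constant, and the remainder on division by a monic polynomial is continuous in the coefficients. $\square$

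\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

A model of dimension at most $n$ has $\rank G\le n$, so Theorem~\ref{thm:tip} applies. It gives $\ker G(\hat\pi(p))=\ker F(\pi(p))$. Hence $G$ has rank $n$ along the branch, and the model has dimension $n$. By Proposition~\ref{prop:flat}, $\pi$ and $\hat\pi$ are submersions with the same fibers. So $\hat\pi=\phi\circ\pi$ for a bijection $\phi:S\to\hat\pi(U)$. Composing with local sections shows that $\phi$ and its inverse are $C^1$.

Let $x\in S$ and $z=\phi(x)$. The surjections $F(x)$ and $D\phi(x)^{-1}G(z)$ have the same kernel. So there is a unique matrix $M(x)$, continuous in $x$, with
\[
G(z)=D\phi(x)M(x)F(x).
\]
For $q\in L_x\cap U$, apply \eqref{eq:basic} to both families:
\[
\hat J(q)\,D\phi(x)\,D\pi(q)=-G(z)=D\phi(x)\,M(x)\,J(q)\,D\pi(q).
\]
Since $D\pi(q)$ is onto, $\hat J(q)$ is similar to $M(x)J_x(q)$. The latter therefore shares an eigenvalue with $J_x(q)$. By (G2) and Lemma~\ref{lem:delta}(ii), $M(\pi(p))=I$ for rational $p$. By continuity, $M=I$ on $S$.

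Finally, for $x=\pi(p)$ and any $q\in\R^m$,
\[
g(\phi(x),q)=G(z)(q-p)=D\phi(x)F(x)(q-p)=D\phi(x)f(x,q).\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:stable}}
\label{app:stable}

Call a quantity \emph{small} if it is at most $C\delta^\gamma$, for constants $C,\gamma>0$ that do not depend on $\delta$, $T$ or the model. We work on a compact neighborhood of $V$ in $S$, which we shrink finitely many times. By interpolation, a function that is small in $C^0$ and bounded in $C^2$ is small in $C^1$ on a smaller neighborhood. By H\"older continuity of spectra, $\gap(J,\hat J)$ is small on compact subsets of $U$.

\emph{Step 1: coordinates.} The fibers of $\pi$ are convex, so a partition of unity glues local sections into a smooth section $\sigma:S\to U$. Put $\phi=\hat\pi\circ\sigma$. By the implicit function theorem, $\phi$ is bounded in $C^3$ on compact sets.

By the Arzel\`a--Ascoli theorem, any sequence of admissible models with $\delta\to0$ has a subsequence that converges locally in $C^2$, together with its branches, to a fitting model. For that model, $\hat\pi\circ\sigma$ is the diffeomorphism of Theorem~\ref{thm:main}. It follows that for sufficiently small $\delta_0$ the map $\phi$ is an embedding near $V$, with $D\phi^{-1}$ uniformly bounded. It also follows that $\tilde G=D\phi^{-1}(G\circ\phi)$ is as uniformly close to $F$ as we wish. The function $\tilde G$ is bounded in $C^2$, and
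\begin{equation}
\phi^*g(x,q)=\tilde G(x)(q-\sigma(x)),\qquad f(x,q)=F(x)(q-\sigma(x)).
\label{eq:pull}
\end{equation}
So it suffices to show that $\tilde G-F$ is small in $C^0$.

\emph{Step 2: the flats nearly agree.} Let $v\in\ker\tilde G(x)$ be a unit vector, and put $a=|D\pi(\sigma(x))v|$. For a sufficiently small constant $c>0$, Taylor's formula shows that the states $\pi(\sigma(x)+jcav)$, $0\le j\le K$, are at least $ca^2/2$ apart. Along this line $\hat J$ is affine with bounded coefficients. The resulting configurations lie in a fixed compact set and have small defect. By (G1), $a$ is small, and hence so is $F(x)v$.

Let $\tilde G^+$ be the Moore--Penrose right inverse of $\tilde G$. Put $M=(F\tilde G^+)^{-1}$, which is bounded in $C^2$. Then
\[
MF-\tilde G=MF\,(I-\tilde G^+\tilde G)
\]
is small in $C^0$, and therefore in $C^1$.

\emph{Step 3: approximate rigidity.} Let $v\in\ker F(x)$ with $|v|\le c$, where $c$ is less than half the distance from the relevant values of $\sigma$ to $\partial U$. Put $v'=(I-\tilde G^+\tilde G)v$, $q=\sigma(x)+v$ and $q'=\sigma(x)+v'$. By Step 2, $q-q'$ is small.

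The model's resting state at $q'$ is $\phi(x)$, so $\hat J(q')$ is similar to $D_x(\phi^*g)(x,q')$. By Step 2 and \eqref{eq:pull}, this matrix differs by a small amount from $D_x(Mf)(x,q)=M(x)J_x(q)$. Also $J(q')-J_x(q)$ is small. Let $\Phi$ be the maximum, over all such $v$, of the absolute value of the resultant of the characteristic polynomials of $J_x(q)$ and $M(x)J_x(q)$. We have shown that $\Phi$ is small.

Now $\Phi$ is a continuous semialgebraic function of $(j^1f(x),\sigma(x),M(x))$. These arguments lie in a compact semialgebraic set on which $F$ has rank $n$ and $f_0+F\sigma=0$. By Lemma~\ref{lem:delta}(ii), the function $|\Delta|\,\|M-I\|$ vanishes wherever $\Phi$ does.

\L ojasiewicz's inequality \cite[Cor.~2.6.7]{bcr} states the following. If $h_1,h_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $h_1$ vanishes wherever $h_2$ does, then $|h_1|\le C|h_2|^\gamma$ for some $C,\gamma>0$. Thus $|\Delta(j^1f(x))|\,\|M(x)-I\|$ is small.

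\emph{Step 4: removing the weight.} By (G3), each ball of radius $s$ in our neighborhood contains a point where $|\Delta(j^1f)|\ge c's^{n/b}$. Since $M$ is uniformly Lipschitz,
\[
\|M(x)-I\|\le C\bigl(s+\delta^\gamma s^{-n/b}\bigr).
\]
Taking $s=\delta^{\gamma b/(n+b)}$ shows that $M-I$ is small. By Step 2, so is $\tilde G-F$. $\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Let $x_0\in S$ and $q\in L_{x_0}$, with $J_{x_0}(q)$ invertible. Near $x_0$, write $L_x=\sigma(x)+\R v(x)$ with $\sigma,v$ smooth and $\sigma(x_0)=q$. Then
\[
J_x(\sigma+tv)=J_0+tJ_1=J_0(I+tB),\qquad B=J_0^{-1}J_1,
\]
where all matrices depend smoothly on $x$. For a smooth scalar function $\mu$ supported near $x_0$, put
\[
M=e^{-\mu B}J_0\,e^{\mu B}J_0^{-1},\qquad g=Mf,
\]
with $M=I$ outside the support of $\mu$. Since $M$ is invertible, $g$ has the same equilibria as $f$. Its Jacobians there are
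\[
MJ_0(I+tB)=e^{-\mu B}\,J_0(I+tB)\,e^{\mu B}.
\]
So $g$ is a mimic. It is a fitting model with $\hat\pi=\pi$.

(a) Take $q\in U$ rational and $x_0=\pi(q)$. Commuting matrices can be triangularized simultaneously, so (G2) and Lemma~\ref{lem:delta}(i) give $[J_0,J_1]\ne0$ at $x_0$. Then $[J_0,B]\ne0$, and $M(x_0)\ne I$ for small $\mu(x_0)\ne0$. Since $F(x_0)$ is onto, $g(x_0,\cdot)\ne f(x_0,\cdot)$. But $\hat\pi=\pi$ forces $\phi=\mathrm{id}$, so \eqref{eq:conj} fails.

(b) Normalize $w^*u=1$, and note that $w^*\bar u=0$. Put $y=x-x_0$, and take $\mu=2\operatorname{Re}\bigl(\kappa(w^*y)^2\bigr)$ near $y=0$, where $\kappa\in\CC$. With the matrices evaluated at $x_0$,
\[
g(x,q)-f(x,q)=\mu(y)\,[J_0,B]\,y+O(|y|^4).
\]
The first Lyapunov coefficient is $\operatorname{Re}(c_1)/\omega$. Here $c_1$ is the coefficient of $\zeta^2\bar\zeta$ in $w^*g(x_0+\zeta u+\bar\zeta\bar u,q)$, plus terms that depend only on the linear and quadratic parts \cite[Ch.~5]{kuznetsov}. Those parts are unchanged. So $c_1$ changes by
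\[
\kappa\,w^*[J_0,B]\bar u=2i\omega\kappa\,w^*B\bar u=2\kappa\,w^*J_1\bar u,
\]
which can be any complex number.

For the last assertion, take $f=Ax-|x|^2x+b+p_{n+1}x_1e_1$, with parameters $(b,p_{n+1})$ and $A=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)\oplus(-I_{n-2})$. On the flat $b=0$, the state $x_0=0$ is stable for $p_{n+1}<0$ and has a transversal Hopf crossing at $p_{n+1}=0$. With $u=w=(e_1-ie_2)/\sqrt2$ we get $w^*J_1\bar u=1/2$. These properties persist under small perturbations of the family. $\square$

\subsection{Proof of Theorem~\ref{thm:poly}}
\label{app:poly}

We work over $\CC$. Homogenize the components of $f$ to bidegree $(d,1)$, and let $C\subset\PP^n\times\PP^1$ be their zero scheme. Let $H$ and $P$ be the divisors cut on $C$ by $x=\infty$ and $p=\infty$. Regard $J=D_xf$, $\tau=\tr J$ and $\beta=\det J/\tau^n$ as rational functions on $C$.

\emph{Step 1: four properties of a general $f$.}

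(P1) \emph{$C$ is a smooth irreducible curve. The divisors $H$ and $P$ are reduced and disjoint, of degrees $nd^{n-1}$ and $d^n$.} This follows from the theorems of Bertini and B\'ezout. In particular, $P$ consists of the zeros of $f_1$, and these are nondegenerate.

(P2) \emph{The polar divisor of $\tau$ is $(d-1)H+P$.} We must show that the form $\tau$, of bidegree $(d-1,1)$, does not vanish on $H\cup P$. At a fixed point of $\PP^n\times\PP^1$, the $n+1$ linear conditions $f=0$, $\tau=0$ on the coefficients are independent. This is clear for finite $x$. At the point at infinity in direction $e_1$, use the field $x_1^{d-1}x_2e_2$, which vanishes there while its divergence does not. The set $\{x=\infty\}\cup\{p=\infty\}$ has dimension $n$, so a general $f$ meets these conditions nowhere on it.

(P3) \emph{The values of $\beta$ on $P$ are nonzero and distinct.} They are the values of $\det Df_1/(\tr Df_1)^n$ at the zeros of $f_1$, so they are nonzero. For $x\ne x'$, the conditions $f_1(x)=f_1(x')=0$ define a linear space of codimension $2n$. On it, the equation
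\[
\det Df_1(x)\,(\tr Df_1(x'))^n=\det Df_1(x')\,(\tr Df_1(x))^n
\]
is not an identity. Indeed, after an affine change we have $x=0$ and $x'=e_1$, and the field $y\mapsto(1-y_1)y$ violates it. The pairs $(x,x')$ have dimension $2n$, so a general $f_1$ admits no such pair.

(P4) \emph{The values of $J^{-1}$ on $C$ span all $n\times n$ matrices.} The families that have nondegenerate equilibria whose inverse Jacobians span form a constructible set, which is open in the Euclidean topology. So one example suffices. Let $u_i=x_i^2-1+\epsilon\sum_{j>i}x_j$. For small $\epsilon\ne0$, this field has an equilibrium near each $s\in\{\pm1\}^n$. The inverse Jacobian there is upper triangular. Its diagonal entries are $s_i/2+O(\epsilon)$, and its entries for $i<j$ are $-\epsilon s_is_j/4+O(\epsilon^2)$. The functions $s_i$ and $s_is_j$ ($i<j$) are linearly independent, so these inverses span the upper triangular matrices. Define $u'$ in the same way with $j<i$, and take $(1-p)u+pu'$.

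\emph{Step 2: behavior at infinite states.} Consider a curve of equilibria $(z,l)$ of any $g\in\mathcal P_{n,d}$, with local coordinate $s$. Suppose that $z=s^{-h}(u+O(s))$ with $h>0$ and $u\ne0$, and that $(1,l)=s^{-k}((c_0,c_1)+O(s))$ with $k\ge0$. Let $g^{\rm top}$ be the degree-$d$ part of $c_0g_0+c_1g_1$. Then $g^{\rm top}(u)=0$ and
\[
D_zg=s^{-(d-1)h-k}\bigl(Dg^{\rm top}(u)+O(s)\bigr).
\]
By Euler's identity, $Dg^{\rm top}(u)u=0$. So if the trace has a pole of the full order $(d-1)h+k$, then $\det/\tr^n$ vanishes at $s=0$. In particular, $\beta=0$ on $H$.

Let $\chi$ send a point of $C$ to the characteristic polynomial of $J$. By (P2), (P3) and the last remark, no other point of $C$ shares the value of $(1/\tau,\beta)$ with a given point of $P$. Also $1/\tau$ has a simple zero there. The map from $C$ to the normalization of its image under $\chi$ thus has a fiber consisting of one unramified point. So $\chi$ is birational onto its image.

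\emph{Step 3: from finitely many spectra to a curve.} Let $\Bbbk_0$ be the field generated by the coefficients of $f$. For almost every choice, the $p_j$ are algebraically independent over $\Bbbk_0$. Let $\Bbbk$ be the algebraic closure of the field generated by $\Bbbk_0$ and the $Q$ coefficients of $g$. Then some $p_j$ is transcendental over $\Bbbk$. For this $j$, every polynomial over $\Bbbk$ that vanishes at $(x_j,p_j)$ vanishes on the affine part of $C$.

In particular $\det J\ne0$ at this point, so $(z_j,l_j)$ is a nondegenerate equilibrium of $g$. It lies on a unique irreducible component of $\{g=0\}$. This component is a curve defined over $\Bbbk$ on which $l$ is nonconstant. Let $C'$ be its smooth projective model. The closure of the set of characteristic polynomials along $C'$ is irreducible, defined over $\Bbbk$, of dimension at most one, and contains $\chi(x_j,p_j)$. It therefore equals the closure of the image of $\chi$. By Step 2 we obtain a finite morphism $\psi:C'\to C$ that preserves characteristic polynomials.

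\emph{Step 4: the poles agree.} On $C'$, let $H'$ be the polar divisor of a general linear function of $z$, and let $P'$ be that of $l$. Count the points in general fibers of these two functions. They are isolated solutions of $n$ equations of bidegree $(d,1)$ and one equation of bidegree $(1,0)$ or $(0,1)$. B\'ezout's inequality gives $\deg H'\le nd^{n-1}$ and $\deg P'\le d^n$.

The trace of $D_zg$ has bidegree at most $(d-1,1)$ and equals $\tau\circ\psi$. So (P2) gives
\[
\psi^*\bigl((d-1)H+P\bigr)\le(d-1)H'+P'.
\]
Comparing degrees shows that $\psi$ is an isomorphism and that all three inequalities are equalities. Identify $C'$ with $C$. By Step 2, $\beta$ vanishes on the support of $H'$. By (P3), this support avoids $P$. Hence $P'\ge P$, and therefore $P'=P$ and $H'=H$.

\emph{Step 5: recovering the coordinates.} The Koszul complex resolves the ideal sheaf $\mathcal I_C$ by sums of the bundles $\OO(-id,-i)$, $1\le i\le n$. On $\PP^n$, a line bundle of negative degree has cohomology only in degree $n$. Since $n,d\ge2$, the K\"unneth formula gives
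\begin{align*}
H^i(\OO(1-id,-i))=H^i(\OO(-id,1-i))&=0&&(1\le i\le n),\\
H^{i-1}(\OO(d-id,1-i))&=0&&(2\le i\le n).
\end{align*}
The first line yields $H^1(\mathcal I_C(1,0))=H^1(\mathcal I_C(0,1))=0$. So a function on $C$ with polar divisor at most $H$ is affine in $x$, and one with polar divisor at most $P$ is affine in $p$. The second line shows that $H^0(\mathcal I_C(d,1))$ is spanned by the components of $f$.

Consequently $z=Ax+c$ and $l=ap+b$ on $C$, with $a\ne0$, and
\[
g(Ax+c,ap+b)=Wf(x,p)
\]
identically, for a constant matrix $W$.

The $d^n$ points $z$ in a general fiber of $l$ do not lie in a hyperplane, because polynomials of degree at most $d$ have at most $d^{n-1}$ isolated common zeros there. Thus $A$ is invertible, and $1,x_1,\dots,x_n$ are linearly independent on $C$. The component chosen in Step 3 is the only one through a real point, so it is invariant under complex conjugation, and $\psi$ commutes with conjugation. Since the coefficients $A,c,a,b$ are unique, they are real.

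\emph{Step 6: recovering the vector field.} Put $M=A^{-1}W$. Differentiating the last identity in $x$ shows that $D_zg$ is similar to $MJ$ on $C$. So $MJ$ and $J$ have the same characteristic polynomial. Therefore $M$ is invertible and $\tr\bigl(J^{-1}(M^{-1}-I)\bigr)=0$ on $C$. By (P4), $M=I$, that is, $W=A$.

Finally, each $(z_j,l_j)$ is now the image of a point of $C$ with the same value of $\chi$ as $(x_j,p_j)$. The points whose fiber under $\chi$ is not a singleton are finite in number and algebraic over $\Bbbk_0$. No $(x_j,p_j)$ is among them. Hence $l_j=ap_j+b$ for every $j$. $\square$

\end{document}
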